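# Which Hot Spots Does the Spatial Quantile Fused Lasso See?

Claude

*Autonomous unpublished manuscript*

The spatial quantile fused Lasso of Sun, Wang, and Fuentes (2016) penalizes the absolute difference between each fitted quantile and the average of its neighbors. We determine which sets of extreme observations it responds to. Place unit mass on each extreme site, let every site hold at most $1-\tau$, and pass any excess to neighbors. For irreducible doubly stochastic neighbor weights, a set of fewer than $(1-\tau)n$ large values has bounded influence if the largest outflow of this sandpile is below $2\lambda$. If that outflow is above $2\lambda$, the fit reaches one of the values. On the periodic four-neighbor grid we obtain three consequences. For $\lambda$ up to a small multiple of $n$, the breakdown number is $2\pi\lambda/|\log\min(\tau,1-\tau)|+O(\sqrt\lambda)$. Independently scattered extremes of fixed density below $1-\tau$ have a sharp visibility threshold at an explicit multiple of $\log n$. Finally, the fit obeys a pointwise error bound which, for independent data with densities bounded above and below near the quantile, gives the optimal uniform rate for twice differentiable surfaces up to one logarithm.

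KEY WORDS: Breakdown point; Divisible sandpile; Graph trend filtering; Hot spot; Spatial quantiles.

## 1. INTRODUCTION

For observations $y_1,\dots,y_n$, a sample $\tau$th quantile minimizes $\sum_i\rho_\tau(y_i-q)$, where $\rho_\tau(u)=u\{\tau-I(u<0)\}$. It withstands any set of fewer than $(1-\tau)n$ large values, wherever they lie. When the quantile may vary over space, location matters too. Isolated extremes should remain above the fitted surface, whereas a concentration of them should lift it.

Sun, Wang, and Fuentes (2016) estimated upper quantile surfaces of air pollution from one observation per site, penalizing the deviation of each fitted value from its neighborhood average. They showed by example that the method picks up hot spots. This leaves a basic question about any map it produces: which hot spots will appear, and how far will they spread?

For penalties on differences along edges, such questions can be answered one level set at a time. The neighborhood-average penalty has no such decomposition. We show that its response is nevertheless governed by one computable number, the largest outflow in a divisible sandpile. The same number leads to sharp asymptotic thresholds and to pointwise error bounds.

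Section 2 reviews earlier work and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Background

Let $\phi$ be the matrix of neighbor weights, and write $L=I-\phi$ and $\alpha=1-\tau$. The fused Lasso (FL) estimator $\hat q$ is any minimizer of

$$Q(q)=\sum_{i=1}^n\rho_\tau(y_i-q_i)+\lambda\|Lq\|_1,\qquad\lambda>0.\tag{1}$$

The fused adaptive Lasso (FAL) of Sun, Wang, and Fuentes uses the FL as a pilot. It refits with the penalty $\lambda'\sum_i\omega_i|(Lq)_i|$, where $\omega_i=\min\{|(L\hat q)_i|^{-1},\sqrt n\}$.

We assume throughout that $\phi$ is irreducible and doubly stochastic. This includes periodic grids, and rectangular grids on which a missing neighbor is replaced by the site itself.

On a regular graph, the penalty in (1) is that of first-order graph trend filtering. Wang et al. (2016) and Sadhanala et al. (2021) bounded its mean squared error under squared loss. Madrid Padilla and Chatterjee (2022) gave global risk bounds for univariate quantile trend filtering and quantile total variation denoising.

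The closest local results concern edge differences. Chan and Esedoḡlu (2005) described which shapes survive total variation denoising with $L_1$ loss. Ghoshal and Chatterjee (2026) and Chatterjee and Ghoshal (2026) obtained exact pointwise formulas under quantile loss, on a chain and on general graphs. Zhang and Chatterjee (2023) and Zhang (2026) proved elementwise error bounds in one and two dimensions. These results do not cover the spatial penalty in (1). For a general design, the breakdown of $L_1$ regression is characterized by an optimization over regression directions (He et al. 1990; Mizera and Müller 1999). We solve the corresponding problem for (1).

The divisible sandpile was introduced by Levine and Peres (2009). Levine et al. (2016) studied it with random masses at critical density; see also Bou-Rabee and Panagiotis (2026). We need the subcritical case. To our knowledge, the connection with (1) and the four theorems below are new.

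### 2.2 Spatial Hot Spots

Fix a set $S$ of sites and a capacity $a\in(0,1)$. Put mass one on each site of $S$. Whenever a site $i$ holds more than $a$, it sends its excess to the sites $j$ in proportions $\phi_{ij}$. The total mass emitted by each site is called the *odometer*. We define it as the pointwise least $v\ge0$ such that the final mass satisfies

$$\nu:=1_S-L^{\mathrm T}v\le a.\tag{2}$$

It exists when $|S|\le an$. Put $V_a(S)=\max_iv_i$, and put $V_a(S)=\infty$ when $|S|>an$. The toppled set is $D=\{v>0\}$, and the filled set is $D^*=\{\nu=a\}$.

**Theorem 1.** Let $0<|S|<\alpha n$, and run the sandpile with capacity $\alpha$. The following statements hold for every minimizer of (1).

(a) Suppose $V_\alpha(S)<2\lambda$. If $y=z+\xi$, where $\xi\ge0$ vanishes off $S$, then $\|\hat q\|_1\le C\|z\|_1$, with $C$ independent of $z$ and $\xi$. In particular, $\hat q=0$ when $z=0$.

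(b) Suppose $V_\alpha(S)>2\lambda$. Then, for every $y$, there is a site $i\in S$ with $\hat q_i\ge y_i$.

(c) Suppose $y\ge0$ vanishes off $S$. For every $\lambda$, we have $0\le\hat q\le\max_iy_i$, and $\hat q$ vanishes off $D^*$. Moreover, $|D^*|\le|S|/\alpha$.

(d) In (c), suppose also that $\phi$ is symmetric, $S$ is connected, and $y>0$ on $S$. Then $\hat q>0$ throughout $D$ for all $\lambda$ in some interval $(\lambda_1,V_\alpha(S)/2)$. Moreover, $|D|\le|S|/\alpha\le|D\cup\partial D|$, where $\partial D$ is the outer boundary of $D$.

Thus, except at the tie $V_\alpha(S)=2\lambda$, the fitted peak for $y=M1_S$ is exactly $0$ or exactly $M$. By (c) and (d), a barely visible connected hot spot raises the fit on $1/(1-\tau)$ times its own area, up to one boundary layer. For these data the adaptive step inherits the threshold.

**Corollary 1.** Let $0<|S|<\alpha n$ and $y=M1_S$ with $M>0$. If $V_\alpha(S)<2\lambda$ and $\lambda'\sqrt n\ge\lambda$, the FAL is zero. If $V_\alpha(S)>2\lambda$, then for every fixed $\lambda'$ the maximum of the FAL over $S$ tends to infinity with $M$.

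### 2.3 Temporal Hot Spots

On a cycle with $(Lq)_t=q_t-q_{t-1}$, Lemma 1 of the Appendix and decomposition into level sets give

$$V_\alpha(S)=\max_{J\text{ an interval}}\{|S\cap J|-\alpha|J|\},\qquad|S|<\alpha n.$$

Theorem 1(a) and (b) then reduce to a scan over intervals, in line with Ghoshal and Chatterjee (2026). A run of extremes becomes visible when its length passes $2\lambda/\tau$. In the plane, Green functions take the place of interval indicators.

### 2.4 Asymptotic Properties

In this section the sites form the periodic grid $(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$, and each of the four nearest neighbors has weight $1/4$. The level $\tau$ is fixed.

The *breakdown number* $m^*$ is the least number of observations whose replacement can make the fit arbitrarily large in absolute value.

**Theorem 2.** There is $c_\tau>0$ such that, for $1\le m\le c_\tau n$,

$$\max_{|S|=m}V_\alpha(S)=\frac m\pi\log\frac1\alpha+O(\sqrt m).$$

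The $m$ sites nearest the origin attain the maximum up to $O(\sqrt m)$. For all initial data and $1\le\lambda\le c_\tau n$,

$$m^*=\frac{2\pi\lambda}{\log\{1/\min(\tau,1-\tau)\}}+O(\sqrt\lambda).$$

The error constants depend only on $\tau$.

We next consider extremes that cluster only by chance.

**Theorem 3.** Fix $0<\varepsilon<\alpha$, and include each site in $S$ independently with probability $\varepsilon$. Let $\beta$ be the unique positive root of

$$\int_0^\infty\log(1-\varepsilon+\varepsilon e^{\beta s})\,e^{-s}\,ds=\alpha\beta.\tag{3}$$

Then $V_\alpha(S)/\log n\to1/(\pi\beta)$ in probability as $n\to\infty$.

Put $\lambda_n=\log n/(2\pi\beta)$ and fix $\eta>0$. If $\lambda\ge(1+\eta)\lambda_n$, then with probability tending to one all these extremes are removed from a flat background, whatever their positive heights. If $\lambda\le(1-\eta)\lambda_n$, then with probability tending to one the fit reaches one of them. The temporal counterpart is the classical logarithmic law for maximal segmental sums (Karlin and Dembo 1992).

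The bound in Theorem 1(a) is global, and its constant may depend on $n$. The next result is local and has absolute constants. Write $d$ for Euclidean distance on the torus.

**Theorem 4.** Let $0<\eta\le1$ and $0<\gamma<\min(\alpha,\tau)$. Suppose that the sets $S_+$ and $S_-$ satisfy

$$V_{\alpha-\gamma}(S_+)+V_{\tau-\gamma}(S_-)\le2(1-\eta)\lambda.\tag{4}$$

For any $y,g\in\mathbb R^n$, define

$$\zeta_i=(y_i-g_i)_+I(i\notin S_+)+(y_i-g_i)_-I(i\notin S_-).$$

There are absolute constants $C_0,C$ such that, whenever $\max\{2,C_0\sqrt{\lambda/(\eta\gamma)}\}\le r\le N$, every minimizer satisfies, at every site $x$,

$$|\hat q_x-g_x|\le\frac{C\log r}{\eta}\sum_ie^{-d(i,x)/(2r)}\Big\{\frac{\zeta_i}\lambda+|(Lg)_i|\Big\}.\tag{5}$$

Positive residuals on $S_+$ and negative residuals on $S_-$ do not enter the bound at all. Applying this to the noise itself gives a rate of convergence without moment conditions.

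**Corollary 2.** Let $Y_i$ be independent with $\tau$th quantiles $q_i$. Suppose each $Y_i$ has a density between $c_1>0$ and $c_2$ on $[q_i-t_0,q_i+t_0]$. There are constants $K,c,C$, depending only on $\tau,c_1,c_2,t_0$, with the following property. For large $n$ and $K\log n\le\lambda\le\sqrt n$, with probability at least $1-C/n$,

$$|\hat q_x-q_x|\le C\log\lambda\Big\{\frac{\log n}\lambda+\sum_ie^{-d(i,x)/(2r)}|(Lq)_i|\Big\}\quad\text{for all }x,$$

where $r\asymp\lambda/\sqrt{\log n}$. On the same event, the bound remains valid after any $c\lambda/\log n$ observations are replaced arbitrarily.

If $q$ samples a fixed twice continuously differentiable function on the unit torus, then $\|Lq\|_\infty=O(1/n)$. Taking $\lambda=(n\log^2n)^{1/3}$ gives

$$\|\hat q-q\|_\infty=O_p\{(\log n/n)^{1/3}\log n\}.$$

This is within one logarithm of the optimal uniform rate for such functions (Stone 1982).

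### 2.5 Computation

The odometer is the solution of the sparse linear program that minimizes $\sum_iv_i$ subject to $v\ge0$ and (2). One such program gives both the critical tuning parameter $V_\alpha(S)/2$ and the footprint $D^*$. Neither depends on the heights of the extremes.

## 3. EXAMPLES

Take $\tau=0.95$ and one extreme observation at the origin of a flat periodic grid, with $N\ge7$. Solving (2) gives

$$v_{(0,0)}=\tfrac{181}{140},\quad v_{(1,0)}=\tfrac{12}{35},\quad v_{(1,1)}=\tfrac{17}{140},\quad v_{(2,0)}=\tfrac1{28}.$$

The same values hold at symmetric sites, and $v=0$ elsewhere. The observation is therefore removed for $\lambda>181/280$ and reproduced for $\lambda<181/280$. Just below this threshold, it raises the fit at exactly the 13 sites with $|i_1|+|i_2|\le2$.

For large $\lambda$, the smallest visible hot spot has about $9.06\lambda$ sites at $\tau=0.5$, $2.10\lambda$ sites at $\tau=0.95$, and $1.36\lambda$ sites at $\tau=0.99$.

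For scattered extremes, expanding (3) gives $\beta\sim(\alpha-\varepsilon)/\{\tau(1-\tau)\}$ as $\varepsilon\uparrow\alpha$. The penalty needed to suppress chance clusters thus grows in inverse proportion to $\alpha-\varepsilon$.

## 4. DISCUSSION

The tuning parameter in (1) has a direct meaning: $2\lambda$ is the largest sandpile outflow that the fit will treat as noise. The quantile level sets the capacity of the sandpile, and hence how far a detected hot spot can spread. The raised region on a fitted upper quantile map can therefore be much larger than the region containing the extremes.

Theorems 1 and 4 are deterministic, so they apply to dependent data and to the realized value of a data-driven $\lambda$. We have not analyzed the value chosen by BIC. Theorems 2–4 concern the FL on the periodic grid, and the adaptive step is treated only in Corollary 1. We do not know whether the extra logarithm in the uniform rate is necessary.

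## APPENDIX: PROOFS

### A.1 The Sandpile Inequality

Since $\phi$ is doubly stochastic, $Lf$ sums to zero, so $\|Lf\|_1=2\sum_i\{(Lf)_i\}_+$. A nonnegative $g$ has $Lg\le0$ wherever it vanishes. Hence

$$g\ge0\ \text{ and }\ Lg\le Lf\text{ on }\{g>0\}\quad\Longrightarrow\quad\|Lg\|_1\le\|Lf\|_1.\tag{6}$$

In particular, $\|Lf_\pm\|_1\le\|Lf\|_1$, a discrete form of Kato's inequality.

We recall the standard properties of the odometer. If $|S|\le an$, solving $L^{\mathrm T}v=1_S-|S|/n$ and adding a constant gives a nonnegative solution of (2). Such solutions are closed under minima, so there is a least one. Minimality gives $\nu=a$ on $D$ and $\min v=0$. Off $D$ we have $\nu=1_S+\phi^{\mathrm T}v$. Thus $S\subset D\subset D^*$ and $\nu\ge0$, while $\sum_i\nu_i=|S|$.

For $x\in D$, let $G_x\ge0$ be the Green function of $D$. It vanishes off $D$ and satisfies $LG_x=1_{\{x\}}$ on $D$. Off $D$ we have $LG_x\le0$, so $\|LG_x\|_1=2$.

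**Lemma 1.** If $|S|\le an$, then $v_x=\langle1_S-a,G_x\rangle$ for $x\in D$, and

$$V_a(S)=\max\{\langle1_S-a,h\rangle:h\ge0,\ \|Lh\|_1\le2\}.$$

*Proof.* For $h\ge0$, (2) gives $\langle1_S-a,h\rangle\le\langle v,Lh\rangle\le\frac12V_a(S)\|Lh\|_1$. Since $L^{\mathrm T}v=1_S-a$ on $D$, we also have $\langle1_S-a,G_x\rangle=\langle v,LG_x\rangle=v_x$. Take $x$ to maximize $v$. ∎

It follows that $V_a(S)$ is convex, hence continuous, in $a>|S|/n$. Adding solutions of (2) gives

$$V_{a+a'}(S\cup S')\le V_a(S)+V_{a'}(S').\tag{7}$$

Finally, if $V_{\alpha-\gamma}(S_+)+V_{\tau-\gamma}(S_-)\le2\bar\lambda$, then Lemma 1 and (6) give, for every $f$,

$$\langle\alpha-1_{S_+},f_+\rangle+\langle\tau-1_{S_-},f_-\rangle\ge\gamma\|f\|_1-\bar\lambda\|Lf\|_1.\tag{8}$$

### A.2 Proofs of Theorem 1 and Corollary 1

*Part (a).* We prove a two-sided version. Let $\xi$ be positive only on $S_+$ and negative only on $S_-$. Suppose $|S_+|<\alpha n$, $|S_-|<\tau n$, and $V_\alpha(S_+)+V_\tau(S_-)<2\lambda$. By continuity, (8) holds with $\bar\lambda=\lambda$ for some $\gamma>0$. At each site,

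$$\rho_\tau(\xi-q)-\rho_\tau(\xi)\ge(\alpha-1_{S_+})q_++(\tau-1_{S_-})q_-.$$

The objective for data $\xi$ therefore exceeds its value at zero by at least $\gamma\|q\|_1$. Adding $z$ to the data changes the objective by at most $\|z\|_1$ at every $q$. Hence $\|\hat q\|_1\le2\|z\|_1/\gamma$. Part (a) is the case $S_-=\emptyset$.

*Part (b).* Let $h$ attain the maximum in Lemma 1. If $\hat q<y$ on $S$, then for small $s>0$,

$$Q(\hat q+sh)-Q(\hat q)\le-s\langle1_S-\alpha,h\rangle+2\lambda s<0,$$

a contradiction.

*Part (c).* By (6), truncating a vector to $[0,\max y]$ does not increase its penalty. If truncation changes the vector, it strictly reduces the loss. This proves the range bound.

Let $k$ be the largest vector with $k\le\hat q$ and $Lk\le0$ on $D$. It exists because this closed family is stable under maxima. It is nonnegative because the family contains zero. Maximality gives $k=\hat q$ off $D$, and $Lk=0$ wherever $k<\hat q$.

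By (6), $g=\hat q-k$ has $\|Lg\|_1\le\|L\hat q\|_1$. Replacing $\hat q$ by $g$ lowers the loss by $\alpha k_i$ at each site off $S$. It raises the loss by at most $\tau k_i$ at each site of $S$. Therefore

$$0\le Q(g)-Q(\hat q)\le\langle1_S-\alpha,k\rangle=\langle v,Lk\rangle-\langle\alpha-\nu,k\rangle\le-\langle\alpha-\nu,\hat q\rangle.$$

So $\hat q$ vanishes wherever $\nu<\alpha$. Conservation of mass gives $\alpha|D^*|\le|S|$.

*Part (d).* Write $V=V_\alpha(S)$. The pairs that dominate (loss, penalty) for some $q$ form a polyhedron in $\mathbb R^2$. For $\lambda$ slightly below $V/2$, a single vertex is optimal, and it remains optimal at $V/2$. Thus $\hat q$ also minimizes the objective at $\lambda=V/2$. For that objective,

$$0\ge Q(\hat q)-Q(0)\ge\sum_i\big[V\{(L\hat q)_i\}_+-v_i(L\hat q)_i\big].$$

Every summand is nonnegative, so all vanish. This forces $L\hat q\ge0$ on $D$.

Each component of $D$ meets $S$. Otherwise $Lv=-\alpha$ on that component and $v=0$ on its boundary, contradicting the maximum principle. Hence $D$ is connected. If $\hat q$ vanished at a site of $D$, the inequalities $\hat q\ge0$ and $L\hat q\ge0$ would make it vanish on all of $D$. This contradicts (b). The size bounds hold because $\nu$ equals $\alpha$ on $D$, is at most $\alpha$, and is supported on $D\cup\partial D$. ∎

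*Corollary 1.* In the first case the pilot is zero. The FAL is then an FL with parameter $\lambda'\sqrt n\ge\lambda$, and (a) applies.

In the second case, compare the pilot with $Mh/\max h$, where $h$ is as in (b). This shows that the pilot's loss is at most $\tau M|S|-cM$, with $c>0$ independent of $M$. Its adaptive penalty is at most $\lambda'n$. The FAL $q^{\rm A}$ has loss at least $\tau\sum_{i\in S}(M-q_i^{\rm A})$. Hence $\tau\sum_{i\in S}q_i^{\rm A}\ge cM-\lambda'n$. ∎

### A.3 Three Estimates on the Grid

From now on we work on the periodic grid. Write $\|\nabla f\|_1=\sum_{\{i,j\}}|f_i-f_j|$, summing over edges.

**Lemma 2.** For all $f$ and $2\le r\le N$,

$$\|\nabla f\|_1\le C(\|f\|_1\|Lf\|_1)^{1/2},\qquad\|f\|_\infty\le C(r^{-2}\|f\|_1+\log r\,\|Lf\|_1).$$

*Proof.* The kernel $p_s$ of $e^{-sL}$ satisfies the standard bounds $\|\nabla p_s\|_1\le Cs^{-1/2}$ and $\|p_s\|_\infty\le C\{(1+s)^{-1}+n^{-1}\}$. Use the identity $f=p_t*f+\int_0^tp_s*Lf\,ds$. Optimize over $t$ for the first inequality, and take $t=r^2$ for the second. ∎

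The next lemma supplies the sharp constants. It is a lattice version of the symmetrization estimates of Talenti (1976) and Brezis and Merle (1991).

**Lemma 3.** Suppose $h\ge0$, $\|Lh\|_1\le2$, and $h$ is supported on at most $n/(4\pi)$ sites. Then, for all $s\ge0$,

$$\sum_i(h_i-s)_+\le e^{-\pi s}\|h\|_1+C\|h\|_1^{1/2}.$$

*Proof.* Fix $s>0$ and $t\ge0$, and put $f=\min\{(h-t)_+,s\}$. Cut each unit square along a diagonal, and let $F$ interpolate $f$ affinely on the triangles. Then

$$\int|\nabla F|^2=\sum_{\{i,j\}}(f_i-f_j)^2\le\sum_{\{i,j\}}(f_i-f_j)(h_i-h_j)=4\langle f,Lh\rangle\le4s.$$

The support of $F$ has area at most $n/\pi$. On the flat square torus of area $n$, a set of area $A\le n/\pi$ has perimeter at least $\sqrt{4\pi A}$ (Howards, Hutchings, and Morgan 1999). Put $\mathcal A(u)=|\{F>u\}|$. The coarea formula and the Cauchy–Schwarz inequality give

$$\int|\nabla F|^2\ge\int_0^s\frac{4\pi\mathcal A(u)}{-\mathcal A'(u)}\,du\ge\frac{4\pi s^2}{\log\{\mathcal A(0)/\mathcal A(s-)\}}.$$

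Thus $|\{F=s\}|\le e^{-\pi s}|\{F>0\}|$, which is trivial if the left side is zero.

Let $\mu(t)$ count the sites in $\{h>t\}$, and let $\Pi(t)$ count the edges leaving that set. At most $\Pi(t)$ unit squares have corners both inside and outside it. Consequently,

$$|\{F>0\}|\le\mu(t)+\Pi(t),\qquad|\{F=s\}|\ge\mu(t+s)-\Pi(t+s).$$

It follows that $\mu(t+s)\le e^{-\pi s}\mu(t)+\Pi(t)+\Pi(t+s)$. Integrate over $t\ge0$, use $\int_0^\infty\Pi=\|\nabla h\|_1$, and apply Lemma 2. ∎

**Lemma 4.** Let sites belong to $S$ independently, with probabilities $p_i\le a-\gamma$. There is an absolute $C_1$ such that, if $\gamma\ge C_1\sqrt{\log n/n}$, then $V_a(S)\le2C_1^2\log n/\gamma$ with probability at least $1-2n^{-2}$.

*Proof.* Put $r=C_1\sqrt{\log n}/\gamma\le N$ and $w=(L+r^{-2}I)^{-1}(1_S-p)$. By Fourier diagonalization, each row of this inverse has squared Euclidean norm at most

$$\frac1n\sum_{k\in\mathbb Z^2}(c|k|^2/n+r^{-2})^{-2}\le Cr^2.$$

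For $C_1$ large enough, Hoeffding's inequality and a union bound give $\|w\|_\infty\le C_1r\sqrt{\log n}=\gamma r^2$ with the stated probability. On that event, $Lw=1_S-p-r^{-2}w\ge1_S-a$. So $w+\gamma r^2$ is a nonnegative solution of (2), bounded by $2\gamma r^2$. ∎

### A.4 Proof of Theorem 2

Let $1\le|S|\le m\le an/(4\pi)$, and take $h=G_x$ at a maximizer of $v$. Its support has at most $m/a$ sites. Lemma 3 with $s=1$ gives

$$\|h\|_1\le m/a+e^{-\pi}\|h\|_1+C\|h\|_1^{1/2},$$

so $\|h\|_1\le Cm/a$. Now apply Lemma 3 with $s=\pi^{-1}\log(1/a)$:

$$V_a(S)\le ms+\sum_i(h_i-s)_+-a\|h\|_1\le\frac m\pi\log\frac1a+C\sqrt{m/a}.\tag{9}$$

For the lower bound we use the potential kernel $U$ of simple random walk on $\mathbb Z^2$. It satisfies $LU=-1_{\{0\}}$ and $U(i)=\frac2\pi\log|i|+k_0+O(|i|^{-2})$ (Lawler and Limic 2010, Section 4.4). For $b\ge1$, set

$$h_b=\Big(\frac2\pi\log b+k_0-U\Big)_+,\qquad H_b(x)=\frac2\pi\Big(\log\frac b{|x|}\Big)_+.$$

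The support of $h_b$ has radius $b+O(1)$. For $b\le N/4$ and large $N$, we may regard it as a function on the torus. The argument for (6) gives $\|Lh_b\|_1\le2$. Let $\bar h_b$ be its piecewise constant extension to the unit squares centered at the sites. The expansion of $U$ and the identity $\int|\nabla H_b|=4b$ give

$$\|\bar h_b-H_b\|_{L^1(\mathbb R^2)}=O(b).\tag{10}$$

Bounded $m$ is absorbed by the error term, so let $m$ be large. Let $S$ consist of the $m$ sites nearest the origin, and put $\varrho=\sqrt{m/\pi}$ and $b=\varrho/\sqrt\alpha$. The squares centered in $S$ cover the disc of radius $\varrho-2$. By Lemma 1 and (10),

$$V_\alpha(S)\ge\int_{|x|\le\varrho}H_b-\alpha\int H_b-O(b)=\frac{2m}\pi\Big(\log\frac b\varrho+\frac12\Big)-\alpha b^2-O(b).$$

The right side equals $\frac m\pi\log(1/\alpha)-O(\sqrt m)$. This proves the first two claims.

Put $a_*=\min(\alpha,\tau)$. Any replacement of $m$ observations raises a set $S_+$ and lowers a disjoint set $S_-$. By (9),

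$$V_\alpha(S_+)+V_\tau(S_-)\le\frac m\pi\log\frac1{a_*}+O(\sqrt m).$$

If this is below $2\lambda$, the two-sided version of Theorem 1(a) bounds the fit. The bound is uniform because there are finitely many pairs $S_\pm$.

Conversely, when $\alpha\le\tau$, raise all observations on a disc with $V_\alpha(S)>2\lambda$. By Theorem 1(b), the fit is unbounded. When $\tau<\alpha$, apply this argument to $-y$ at level $1-\tau$. Solving the two inequalities for $m$ gives the formula for $m^*$. ∎

### A.5 Proof of Theorem 3

The left side of (3) is strictly convex in $\beta$ and vanishes at zero. Its slope increases from $\varepsilon$ to one, so the positive root exists and is unique. Put

$$\ell=\log n,\quad\kappa=\pi\beta,\quad\Lambda(s)=\log(1-\varepsilon+\varepsilon e^s)-\alpha s,\quad\Psi(\theta)=\pi^2\int_0^\infty\Lambda(\theta s)e^{-\pi s}\,ds.$$

Equation (3) says that $\Psi(\kappa)=0$.

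*Localization.* Let $\gamma=(\alpha-\varepsilon)/2$. By Lemma 4, $V_{\alpha-\gamma}(S)\le C\ell$ with probability tending to one. On this event, consider the sandpile of capacity $\alpha$. For every $x\in D$, Lemma 1 gives

$$0\le v_x=\langle1_S-\alpha,G_x\rangle\le V_{\alpha-\gamma}(S)-\gamma\|G_x\|_1.$$

By symmetry of $\phi$, $\|G_x\|_1$ is the expected exit time from $D$ of simple random walk started at $x$. All these expected times are therefore at most $T=C'\ell$.

Let $B_x$ be the box of radius $R=\lceil\ell^{3/5}\rceil$ about $x$. Stopping the martingale $|X_t-x|^2-t$ shows that the walk leaves $B_x$ before leaving $D$ with probability at most $T/R^2$. By the strong Markov property, the Green function of $D\cap B_x$ with pole $x$ differs from $G_x$ in $\ell_1$ norm by at most $T^2/R^2$. Hence

$$V_\alpha(S)\le\max_x\max_{h\in\mathcal H_x}\langle1_S-\alpha,h\rangle+O(\ell^{4/5}),\tag{11}$$

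where $\mathcal H_x$ is the deterministic class of $h\ge0$ supported in $B_x$ with $\|h\|_1\le T$ and $\|Lh\|_1\le2$.

*A finite net.* Cover $B_x$ by $O(\ell^{3/5})$ disjoint squares of side $\lceil\ell^{3/10}\rceil$. Replace $h\in\mathcal H_x$ by its average on each square, rounded down to a multiple of $R^{-2}$. By the discrete Poincaré inequality and Lemma 2, the $\ell_1$ error is at most

$$C\ell^{3/10}\|\nabla h\|_1+O(1)=O(\ell^{4/5}).$$

There are at most $(TR^2+1)^{O(\ell^{3/5})}=n^{o(1)}$ resulting patterns. Choose one member of $\mathcal H_x$ for each pattern that occurs. This gives a net in $\mathcal H_x$ of size $n^{o(1)}$ and mesh $O(\ell^{4/5})$.

*Upper bound.* For $u\ge0$,

$$\Lambda(\kappa u)=\kappa\Lambda'(0)u+\int_0^\infty\kappa^2\Lambda''(\kappa s)(u-s)_+\,ds,$$

and $\Lambda''$ is nonnegative and integrable. For $h\in\mathcal H_x$, Lemma 3 and two integrations by parts give

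$$\log Ee^{\kappa\langle1_S-\alpha,h\rangle}=\sum_i\Lambda(\kappa h_i)\le\|h\|_1\Psi(\kappa)+C\sqrt T=O(\sqrt\ell).$$

Apply Markov's inequality and a union bound over the $n^{1+o(1)}$ net elements. Together with (11), this shows that $V_\alpha(S)\le(1+\eta)\ell/\kappa$ with probability tending to one, for each $\eta>0$.

*Lower bound.* Put $W_b=\langle1_S-\alpha,h_b\rangle$. The function $\Lambda$ is Lipschitz, and $|\{H_1>s\}|=\pi e^{-\pi s}$. Thus (10) gives, for every real $\theta$,

$$b^{-2}\log Ee^{\theta W_b}\to\int\Lambda(\theta H_1)=\Psi(\theta)\qquad(b\to\infty).$$

The function $\Psi$ is differentiable and strictly convex, with zeros at $0$ and $\kappa$. Hence $\sigma=\Psi'(\kappa)>0$, and the convex conjugate of $\Psi$ at $\sigma$ equals $\kappa\sigma$. The Gärtner–Ellis lower bound (Dembo and Zeitouni 1998, Theorem 2.3.6) gives, for $0<\eta<1$,

$$P\{W_b>(1-\eta)\sigma b^2\}\ge\exp\{-(\kappa\sigma+o(1))b^2\}.$$

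Choose $b^2=(1-\eta)\ell/(\kappa\sigma)$, so that this probability is at least $n^{-1+\eta-o(1)}$. The torus contains at least $cn/\ell$ translates of $h_b$ with disjoint supports. Their events are independent, so one occurs with probability tending to one. Lemma 1 then gives $V_\alpha(S)\ge(1-\eta)^2\ell/\kappa$. Let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4

We use a weighted estimate of Caccioppoli type. For the fixed site $x$, put

$$\varphi_i=\Big\{1+\frac{N^2}{\pi^2r^2}\sum_{k=1}^2\sin^2\frac{\pi(i_k-x_k)}N\Big\}^{1/2},\qquad\chi=e^{-\varphi}.$$

Then $\chi_x=e^{-1}$ and $\chi_i\le e^{-d(i,x)/(2r)}$. As a function of real $i$, $\varphi$ has first derivatives bounded by $1/r$ and pure second derivatives bounded by $2/r^2$.

Let $\delta=\hat q-g$ and $f=\chi\delta$, with products taken sitewise. Put $\mathcal C=Lf-\chi L\delta$. Then

$$\mathcal C_i=\frac14\sum_{j\sim i}(e^{\varphi_j-\varphi_i}-1)(f_j-f_i)+\frac{f_i}4\sum_{j\sim i}(e^{\varphi_j-\varphi_i}-1).$$

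Each coefficient in the first sum is $O(1/r)$, and the second sum is $O(1/r^2)$. By Lemma 2 and Young's inequality,

$$\|\mathcal C\|_1\le\frac Cr\|\nabla f\|_1+\frac C{r^2}\|f\|_1\le\frac\eta4\|Lf\|_1+\frac{C'}{\eta r^2}\|f\|_1.\tag{12}$$

Optimality of $\hat q$ provides $\psi_i\in\partial\rho_\tau(y_i-\hat q_i)$ and a vector $u$ such that

$$\psi=Lu,\qquad|u_i|\le\lambda,\qquad u_i(L\hat q)_i=\lambda|(L\hat q)_i|.$$

Since $Lf=\chi L\hat q-\chi Lg+\mathcal C$, it follows that

$$\langle\psi,f\rangle=\langle u,Lf\rangle\ge\lambda\|Lf\|_1-2\lambda\|\chi Lg\|_1-2\lambda\|\mathcal C\|_1.\tag{13}$$

We also have, at every site,

$$-\psi\delta\ge(\alpha-1_{S_+})\delta_++(\tau-1_{S_-})\delta_--\zeta.$$

To verify this, suppose $\delta_i>0$. If $y_i<\hat q_i$, the left side is $\alpha\delta_i$. Otherwise it is at least $(\alpha-1)\delta_i$, and either $i\in S_+$ or $\delta_i\le y_i-g_i=\zeta_i$. The case $\delta_i<0$ is symmetric.

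Multiply by $\chi$, sum, and apply (8) and (4):

$$-\langle\psi,f\rangle\ge\gamma\|f\|_1-(1-\eta)\lambda\|Lf\|_1-\langle\chi,\zeta\rangle.\tag{14}$$

Add (13) and (14), and insert (12). For $C_0$ large enough, $2C'\lambda/(\eta r^2)\le\gamma/2$. We obtain

$$\frac\gamma2\|f\|_1+\frac{\eta\lambda}2\|Lf\|_1\le\langle\chi,\zeta\rangle+2\lambda\|\chi Lg\|_1.$$

The second inequality of Lemma 2, together with $\gamma r^2\ge C_0^2\lambda/\eta$, now bounds $|f_x|=|\delta_x|/e$ and gives (5). ∎

### A.7 Proof of Corollary 2

Set $\gamma=K_1\log n/\lambda$ and $t=3\gamma/c_1$, where $K_1$ is a large absolute constant. Choose $K$ so that $t\le t_0$ and $3\gamma<\min(\alpha,\tau)$.

The sets $E_\pm=\{i:\pm(Y_i-q_i)>t\}$ have inclusion probabilities at most $\alpha-3\gamma$ and $\tau-3\gamma$, respectively. Since $\lambda\le\sqrt n$, Lemma 4 applies. With probability at least $1-4n^{-2}$,

$$V_{\alpha-2\gamma}(E_+)\le\lambda/4,\qquad V_{\tau-2\gamma}(E_-)\le\lambda/4.$$

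For small $c$, (9) gives $V_\gamma(O)\le\lambda/4$ for every set $O$ of at most $c\lambda/\log n$ sites. Let $O$ be the set of replaced observations. By (7), the sets $S_\pm=E_\pm\cup O$ satisfy (4) with $\eta=1/2$.

Apply Theorem 4 with $g=q$ and $r=C_0\sqrt{2\lambda/\gamma}$. For large $n$ we have $2\le r\le\lambda\le N$. Whatever the replacements are, $\zeta_i\le tI(|Y_i-q_i|\le t)$.

For each $x$, the sum

$$\sum_ie^{-d(i,x)/(2r)}I(|Y_i-q_i|\le t)$$

has independent terms in $[0,1]$ and mean at most $Ctr^2\le C'\lambda$. Because $\lambda\ge K\log n$, Chernoff's inequality bounds these sums by $C''\lambda$, simultaneously for all $x$, with probability at least $1-n^{-1}$. The terms involving $\zeta$ in the sum in (5) therefore total $O(t)=O(\log n/\lambda)$. ∎
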